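# Exact On-Sample Convergence Exponents for Boosted Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting builds a nonparametric policy by adding up functional gradients computed on sampled trajectories. The convergence theorem for PolicyBoost covers only states where one action dominates all others on the sample. In this paper, we remove this assumption and determine the worst-case number of iterations. With $n\ge5$ actions and the full functional gradient, an action that is optimal with margin $\mu$ reaches probability $1-\varepsilon$ in $\Theta(1/(\mu\varepsilon)+\mu^{-(n-2)/2})$ iterations. With no assumption on the optimum, the on-sample objective is maximized to accuracy $\varepsilon$ in $\Theta(\varepsilon^{-(n-2)})$ iterations. The truncated gradient used in PolicyBoost can fail without dominance. Under dominance, we find its optimal leading constant for every learning rate.

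**Keywords:** Policy gradient, boosting, softmax, iteration complexity

## 1. INTRODUCTION

A policy gradient method improves a policy by making well-rewarded trajectories more likely. When the policy is learned by boosting, every gradient step adds a model to an ensemble. The number of steps needed to fit a sample thus determines both the training time and the size of the policy.

Yu et al. [13] studied this number for their PolicyBoost method. Their theorem bounds the time to concentrate on an *observed best action*, which must be at least as likely as every other action to produce each observed next state. This is a strong requirement. An action can be optimal on the sample without meeting it, and the optimal policy may be randomized.

In this paper, we determine the worst-case number of iterations in all three situations. Below, $n$ is the number of actions, $m$ the sample size, $\eta$ the learning rate, and $h$ the learning rate multiplied by the reward scale.

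| Assumption | Goal | Worst-case iterations |
|---|---|---|
| Dominant action, margin $\delta$ | probability $1-\varepsilon$ | $(1+o(1))\,m/(\eta\delta\varepsilon)$ as $\varepsilon\to0$ |
| Optimal action, margin $\mu$, $n\ne4$ | probability $1-\varepsilon$ | $\Theta\big(h^{-1}[1/(\mu\varepsilon)+\mu^{-(n-2)/2}]\big)$ |
| Arbitrary optimum, $n\ge5$, fixed $h$ | objective gap $\varepsilon$ | $\Theta(\varepsilon^{-(n-2)})$ |

The first row concerns the update of [13], which keeps only the diagonal of the softmax derivative. We prove that this update can fail without dominance, so the other rows concern the full gradient. Their constants depend on $n$ and on the smallest reward share of a next state, but not on the transition probabilities.

The next section reviews earlier work. Section 3 proves the upper bounds, Section 4 constructs samples that match them, and Section 5 concludes.

## 2. BACKGROUND

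### 2.1 Softmax Policy Gradient

For a bandit, the expected reward is linear in the action probabilities. From a uniform start the best action always remains the most probable one, which gives a reward gap of $O(n^2/t)$ [10, 11]. A $1/t$ rate holds for any constant learning rate [7]. The constants in general depend on the smallest probability that the optimal action ever receives. Rates for concave objectives are given in [14] under a Lipschitz inverse of the parametrization, which softmax lacks near the boundary of the simplex.

Slow convergence is known from unfavorable initial policies [9] and in multi-state problems [6]. The closest lower bound is that of Wang et al. [12]: a bandit whose best action starts with probability $x$ can need $\Omega(x^{-(n-1)})$ steps. Like them, we use the conservation of the sum of the logits. Our objective is nonlinear, our start is uniform, and our lower bounds come with matching upper bounds.

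### 2.2 Boosting for Policies

Functional policy gradients were introduced in [5]. Brukhim et al. [2] obtain global guarantees for a different, Frank–Wolfe type of booster. London et al. [8] bound the empirical risk of a softmax ensemble in terms of the ensemble weights produced during the run.

The objective below is also a log-likelihood of mixture weights. The multiplicative EM update maximizes it at rate $(\ln n)/t$ (see [4]). Our subject is the gradient update that boosting performs.

### 2.3 PolicyBoost Method

We use the setting of [13, Section 3.2]. A sample of $m$ trajectories and an observed state are fixed, and the base learner fits the gradient exactly. Action $k$ leads to the observed next state $j$ with probability $\beta_{kj}$. Let $w_j$ be the total reward of the sampled trajectories containing $j$. Rewards are nonnegative, as the proof in [13] also requires, and we discard states with $w_j=0$.

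The policy is $\alpha_k=e^{\Psi_k}/\sum_i e^{\Psi_i}$, starting from $\Psi_0=0$. Put
$$c_{kj}=w_j\beta_{kj},\qquad \gamma_j=\sum_k\alpha_k\beta_{kj}\in(0,1],\qquad g_k=\sum_j c_{kj}/\gamma_j .$$
The update analyzed in [13] is
$$\Psi_{t+1,k}=\Psi_{t,k}+\frac{\eta}{m}\,\alpha_k^t(1-\alpha_k^t)\,g_k(\alpha^t).\tag{1}$$

Call action $*$ *dominant* if $c_{*j}\ge c_{kj}$ for all $k,j$ and $\delta=\min_{k\ne*}\sum_j(c_{*j}-c_{kj})>0$. For such an action and $\varepsilon\le1/n$, Theorem 1 of [13] states that $\alpha_*^t\ge1-\varepsilon$ within
$$\Big\lceil \frac{m\ln(n(1-\varepsilon))}{\eta\delta\varepsilon(1-\varepsilon)}\Big\rceil\tag{2}$$
iterations. The last step of its proof actually needs the larger logarithm $\ln((n-1)(1-\varepsilon)/\varepsilon)$. We will see that the logarithmic factor can be replaced by 1 as $\varepsilon\to0$.

## 3. ON-SAMPLE CONVERGENCE

### 3.1 Functional Gradient

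The sampled policy gradient at the fixed state is the gradient of $L/m$, where
$$L(\alpha)=\sum_j w_j\ln\gamma_j$$
is concave in $\alpha$. Let $W=\sum_jw_j=\sum_k\alpha_kg_k$. Then
$$\frac{\partial L}{\partial\Psi_k}=\sum_i g_i\alpha_i(1_{i=k}-\alpha_k)=\alpha_k(g_k-W).$$
Update (1) keeps only the term $i=k$. The full update is
$$\Psi_{t+1,k}=\Psi_{t,k}+\frac{\eta}{m}\,\alpha_k^t\big(g_k(\alpha^t)-W\big).\tag{3}$$
For $n=2$, the two updates give the same policies after rescaling $\eta$ by a factor of two.

### 3.2 Dominant Action

We first sharpen (2), starting from the order-preservation argument of [13].

**Theorem 1**
*Let $*$ be dominant. For every $\eta>0$ and $\varepsilon\in(0,1)$, both (1) and (3) give $\alpha_*^t\ge1-\varepsilon$ for all*
$$t\ge\frac{m}{\eta\delta}\Big(\frac1\varepsilon+n+2\ln\frac n\varepsilon\Big)+\ln(n-1).$$

*Proof.* For $k\ne*$ we have $g_*-g_k\ge\delta$, and so $g_*-W\ge\delta(1-\alpha_*)$. If $\alpha_*\ge\alpha_k$, then
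$$\alpha_*(1-\alpha_*)g_*-\alpha_k(1-\alpha_k)g_k\ge\delta\alpha_*(1-\alpha_*),$$
$$\alpha_*(g_*-W)-\alpha_k(g_k-W)\ge(\alpha_*-\alpha_k)(g_*-W)+\delta\alpha_k\ge\delta\alpha_*(1-\alpha_*).$$
By induction, $*$ remains a most probable action.

Let $\kappa=\eta\delta/m$, $\ell_t=\ln(\alpha_*^t/(1-\alpha_*^t))$ and $F(\ell)=2\ell+e^\ell-e^{-\ell}$. The inequalities above give $\ell_{t+1}\ge\ell_t+d$, where $d=\kappa/F'(\ell_t)$.

Let $b$ be the length of the negative part of $[\ell_t,\ell_t+d]$. On this whole interval $F'\ge e^{-b}F'(\ell_t)$, because $|(\ln F')'|\le1$ and $F'$ increases on $[0,\infty)$. So the increasing function $\Phi(\ell)=F(\ell)+\kappa\min(\ell,0)$ satisfies
$$\Phi(\ell_{t+1})-\Phi(\ell_t)\ge\kappa e^{-b}+\kappa b\ge\kappa .$$
The result follows from $\Phi(\ell_0)\ge-n-2\ln n-\kappa\ln(n-1)$ and $\Phi(\ln\frac1\varepsilon)\le\frac1\varepsilon+2\ln\frac1\varepsilon$. ∎

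The leading constant is optimal for (1), for every $n$ and $\eta$. Take one next state, with $\beta_{*1}=1$ and all other $\beta_{k1}=0$. The odds $o_t=e^{\ell_t}$ obey $o_{t+1}=o_te^{\kappa/(1+o_t)}$, so $o_{t+1}-o_t\to\kappa$. Hence $(1+o(1))/(\kappa\varepsilon)$ iterations are needed. Since $\ln2<1$, this also shows that (2) fails for $n=2$.

### 3.3 Change of Clock

Without dominance, a good action can lose its lead and become very improbable. To control this, we follow $e^{-\Psi_k}$ on a rescaled clock. The approach is in the spirit of reading reparametrized gradient descent as mirror descent [1].

For the rest of Section 3 we use (3) and assume $h=\eta W/m\le1$. Let $\omega=\min_jw_j/W$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $n$ and $\omega$. For vectors indexed by $j$, operations are entrywise, $Ef=\sum_jw_jf_j/W$, and $\|f\|^2=Ef^2$.

Fix a maximizer $p$ of $L$ on the simplex, and let $x_k=(\beta_{kj}/\gamma_j(p))_j$. Then $\sum_kp_kx_k=1$. Optimality gives $Ex_k\le1$, with equality when $p_k>0$. In particular $0\le x_k\le1/\omega$. Define
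$$y_t=\sum_k\alpha_k^tx_k,\qquad \Delta_t=\frac{L(p)-L(\alpha^t)}{W}=-E\ln y_t,\qquad A_{k,t}=E[x_k/y_t]-1 .$$
Update (3) adds $z_{k,t}=h\alpha_k^tA_{k,t}$ to $\Psi_{t,k}$. The vector $z_t/h$ is a difference of two probability vectors, so $|z_{k,t}|\le1$ and $\sum_kz_{k,t}=0$. Next put
$$u_{k,t}=e^{-\Psi_{t,k}},\quad Z_t=\sum_k\frac1{u_{k,t}},\quad s_t=\frac h{Z_t},\quad \tau_t=\sum_{i<t}s_i,\quad V_t=\sum_kp_ku_{k,t}.$$
Dropping the index $t$, we have
$$\prod_ku_k=1,\qquad \alpha_ku_k=1/Z,\qquad u_kz_k=sA_k,\qquad s\le1 .$$

A set $I$ of iterations has size $h^{-1}\sum_{t\in I}s_tZ_t$, so our task is to bound $Z_t$ and the clock $\tau_t$. If $a$ is a most probable action at time $t$, then for any $r$,
$$Z_t\le \frac{n}{u_{a,t}}\le nZ_r\prod_{k\ne a}\frac{u_{k,t}}{u_{k,r}}.\tag{4}$$

**Lemma 1**
*For all $r\le t$:*

*(a) $\Delta_0\le\ln n$ and $\Delta_t-\Delta_{t+1}\ge\frac3{4h}|z_t|_2^2$. Hence $\sum_t|z_t|_2^2\le\frac43\ln n$.*

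*(b) $y_t\gtrsim1$, $\ \|y_t-1\|^2\lesssim\Delta_t$, and $0\le E[1-y_t]\le\Delta_t\le E[1/y_t]-1$.*

*(c) $V_t+\sum_{i=r}^{t-1}s_i(E[1/y_i]-1)\le nV_r$.*

*(d) $u_{k,t}/u_{k,r}\lesssim1+Z_r\Delta_r(\tau_t-\tau_r)$ for every $k$.*

*Proof.* (a) We have $y_0\ge1/n$. As a function of $\Psi$, $L/W$ is a convex function minus $\ln Z$, and the Hessian of $\ln Z$ is at most $I/2$. A step therefore gains at least $|z_t|_2^2/h-|z_t|_2^2/4$.

(b) Write $\Delta_t=E[y_t-1-\ln y_t]+E[1-y_t]$. Both terms are nonnegative. Now use $\Delta_t\le\ln n$, $y_t\le1/\omega$ and $-\ln y\le1/y-1$.

(c), (d) For $z\ge-1$ we have $e^{-z}\le1-z+\frac34z^2$. Thus, for any probability vector $q$,
$$\langle q,u_{i+1}\rangle\le(1+\tfrac34|z_i|_2^2)\langle q,u_i\rangle-s_i\langle q,A_i\rangle .$$
By (a), the product of all the factors $1+\frac34|z_i|_2^2$ is at most $n$. Taking $q=p$ gives (c).

For $q=\alpha^r$ we have $\langle q,A_i\rangle=E[y_r/y_i]-1\ge\Delta_i-\Delta_r\ge-\Delta_r$. Also $Z_r\langle q,u_t\rangle=\sum_ku_{k,t}/u_{k,r}$. This gives (d). ∎

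We also need to compare two actions. Suppose $Ex_b\ge1/2$. Then $1+z_{b,t}\ge\min(1,E[x_b/y_t])\ge\omega/2$. Define
$$\rho_{b,t}=\prod_{i<t}(1+z_{b,i})e^{-z_{b,i}},\qquad \sigma_{b,t}=\frac{s_t}{(1+z_{b,t})\rho_{b,t}} .$$
The sequence $\rho_{b,t}$ is nonincreasing. By Lemma 1(a), $\rho_{b,t}\asymp1$ and $\sigma_{b,t}\asymp s_t$.

Convexity gives $e^{-z_k}\ge e^{-z_b}(1+z_b-z_k)$, with equality for $k=b$. Multiplying by $u_k$, subtracting the case $k=b$ and dividing by $\rho_{b,t+1}$ yields
$$\frac{u_{k,t+1}-u_{b,t+1}}{\rho_{b,t+1}}\ge\frac{u_{k,t}-u_{b,t}}{\rho_{b,t}}+\sigma_{b,t}(A_{b,t}-A_{k,t}).\tag{5}$$

The next lemma is the main step. It is modeled on the dual error estimates for inverse scale space flows [3]. Let
$$D=\sum_kp_k\|x_k-1\|,$$
which vanishes when $p$ is deterministic.

**Lemma 2**
*There is $C_0=C_0(n,\omega)$ such that, for all $t$,*
$$\sum_{i<t}s_iV_i\le C_0\Big(1+\sum_{i<t}\frac{s_i}{Z_i}+D^2\tau_t^2\Big).$$

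*Proof.* Let $v_i=1/y_i-1$ and $\phi_i=(1-y_i)^2/y_i$, so that $v_i=1-y_i+\phi_i$. By Lemma 1(b,c),
$$\sum_is_i\|v_i\|^2\lesssim\sum_is_iE\phi_i\lesssim1.\tag{6}$$

Fix $b$ with $p_b>0$, and put $\xi_i=\sum_{r<i}\sigma_{b,r}v_r$. Since $Ex_b=1\ge Ex_k$, we have $A_{b,r}-A_{k,r}\ge E[(x_b-x_k)v_r]$. Sum (5) over the times before $i$, and average over $k$ with weights $\alpha^i_k$. This gives
$$E[(x_b-y_i)\xi_i]\le\frac{n/Z_i-u_{b,i}}{\rho_{b,i}} .$$
Using $v_i=(x_b-y_i)+(1-x_b)+\phi_i$, we obtain
$$\frac{\|\xi_{i+1}\|^2-\|\xi_i\|^2}2\le\sigma_{b,i}\Big(\frac{n/Z_i-u_{b,i}}{\rho_{b,i}}+\|x_b-1\|\|\xi_i\|+\frac{\|\xi_i\|E\phi_i}{\sqrt\omega}\Big)+\frac{\sigma_{b,i}^2\|v_i\|^2}2 .$$
Let $\Lambda_b=1+\max_{i\le t}\|\xi_i\|$. Sum the last inequality once up to the maximizing time and once up to $t$. By (6),
$$\Lambda_b^2+\sum_{i<t}s_iu_{b,i}\lesssim\Lambda_b+\sum_{i<t}\frac{s_i}{Z_i}+\Lambda_b\|x_b-1\|\tau_t.\tag{7}$$

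We claim that every $\Lambda_b$ is comparable to $\Lambda=1+\max_{i\le t}\|\sum_{r<i}s_rv_r\|$. Indeed, $|z_{b,r}|\le|E[x_bv_r]|\lesssim\|v_r\|$. By (6), replacing $\sigma_{b,r}$ with $s_r/\rho_{b,r}$ changes each $\xi_i$ by $O(1)$. The multipliers $\rho_{b,r}$ and $1/\rho_{b,r}$ are monotone and bounded, so summation by parts proves the claim in both directions.

Average (7) with weights $p_b$. The terms $\Lambda$ and $\Lambda D\tau_t$ on the right are at most a small multiple of $\Lambda^2$ plus $O(1+D^2\tau_t^2)$. The lemma follows. ∎

It remains to handle the sum of $s_i/Z_i$. Note that $V_tZ_t=\sum_kp_k/\alpha^t_k\ge1$. Call $t$ *good* if $V_tZ_t\le K:=\max(n,2C_0)$, and *bad* otherwise. The bad times in Lemma 2 can be absorbed into its left side, so
$$\sum_{i<t}s_iV_i\lesssim H_t+D^2\tau_t^2,\qquad H_t=1+h\sum_{\text{good }r<t}Z_r^{-2}.\tag{8}$$

Fix $\theta\in(0,\ln n]$ and any finite $T$ such that $\Delta_t>\theta$ for all $t<T$. List the good times before $T$ as $0=r_0<r_1<\cdots$, and put $N_i=1+hi$.

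*Epoch* $\nu$ consists of the times $t<T$ with $4^\nu\le H_t<4^{\nu+1}$. Its *references* are the good times of epoch $\nu-1$. The only reference of epoch 0 is $r_0$. For a reference $r_i$ of epoch $\nu$, put $Q_i=4^\nu Z_{r_i}^2$.

**Lemma 3**
*(a) $\Delta_{r_i}\lesssim1/N_i$, $\ N_i\lesssim1/\theta$, and $Q_i\gtrsim N_i$.*

*(b) Let $I\subseteq[0,T)$ be a set of iterations, let $1\le\lambda\le n$, and let $J_i>0$. Suppose $h|I\cap\text{epoch }\nu|\lesssim(Q_iJ_i)^\lambda$ for every epoch and each of its references $r_i$. Then*
$$h|I|\lesssim J_0^\lambda+\Big(h\sum_iJ_i\Big)^\lambda .$$

*Proof.* (a) At a good time, $\Delta_t\le\langle p,A_t\rangle\le K|z_t|_2/h$. By Lemma 1(a), $1/\Delta_t$ then increases by at least $3h/(4K^2)$, as in the Łojasiewicz argument of [10]. This proves the first two claims.

For good times $r\le r_i$, Lemma 1(c) gives $1/Z_r\asymp V_r\gtrsim V_{r_i}\ge1/Z_{r_i}$. Hence $4^\nu\ge H_{r_i}\gtrsim N_iZ_{r_i}^{-2}$.

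(b) The increments of $H_t$ are at most 1. If epoch $\nu\ge1$ is nonempty, its references therefore contribute at least $4^\nu-4^{\nu-1}-1\ge4^\nu/2$ to $H$. That is, $h\sum1/Q_i\ge1/2$ over these references.

Take the $\lambda$-th root of the hypothesis, multiply by $h/Q_i$, and sum over the references. This gives $h|I\cap\text{epoch }\nu|\lesssim(h\sum J_i)^\lambda$. Different epochs $\nu\ge1$ have disjoint references, and $x^\lambda$ is superadditive. Epoch 0 contributes $O(J_0^\lambda)$. ∎

### 3.4 Optimal Action

Suppose $\beta_{*j}>0$ for all $j$, and define
$$\mu=\min_{k\ne*}\frac1W\sum_j\frac{c_{*j}-c_{kj}}{\beta_{*j}} .$$
By concavity, always choosing $*$ maximizes $L$ exactly when $\mu\ge0$. So $\mu>0$ asks only for strict first-order optimality, and individual summands may be negative. A dominant action has $h\mu\ge\eta\delta/m$.

**Theorem 2**
*Let $\mu>0$ and $h\le1$. There is $C=C(n,\omega)$ such that (3) gives $\alpha_*^t\ge1-\varepsilon$ for all*
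$$t\ge\frac2{h\mu\varepsilon}+\frac Ch\,B_n(\mu),\qquad B_n(\mu)=\begin{cases}\mu^{-1},&n\le3,\\ \mu^{-1}\ln^2(e/\mu),&n=4,\\ \mu^{-(n-2)/2},&n\ge5.\end{cases}$$

*Proof.* Take $p$ concentrated on $*$. Then $D=0$, $V_t=u_{*,t}$, and $\Delta_t\ge E[1-y_t]\ge\mu(1-\alpha_*^t)$.

We first bound $T$ for $\theta=\mu/6$. By Lemma 3(a), there are $O(1/(h\mu))$ good times.

Lemma 1(c) gives $nV_i\ge\theta(\tau_t-\tau_i)$ for $i\le t\le T$. By (8), up to the end of epoch $\nu$,
$$\mu\tau_t^2\lesssim\sum_{i<t}s_iV_i\lesssim4^\nu .$$
Let $r=r_i$ be a reference of this epoch, and put $R=\sqrt{Q_i/\mu}/N_i$. By Lemmas 3(a) and 1(d), we have $R\gtrsim1$ and $u_{k,t}/u_{k,r}\lesssim R$ throughout the epoch.

At a bad time $\alpha_*^t<1/n$, so $*$ is not a most probable action. Its factor in (4) is at most $Z_rV_t$. Hence $Z_t\lesssim Z_r^2V_tR^{n-2}$, and
$$h\,\#\{\text{bad times in epoch }\nu\}\lesssim Q_iR^{n-2}=\big(Q_i(\mu N_i^2)^{-1+2/n}\big)^{n/2}.$$
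By Lemma 3(b),
$$hT\lesssim\frac1\mu+\mu^{-(n-2)/2}\Big(1+\int_1^{O(1/\mu)}N^{-2+4/n}\,\mathrm dN\Big)^{n/2}\lesssim B_n(\mu).$$

So after $O(B_n(\mu)/h)$ iterations, $\Delta_t\le\mu/6$ and $\alpha_*^t\ge5/6$ hold permanently. From then on $z_{*,t}\ge\frac56h\Delta_t$. By Lemma 1(a), each step raises $1/\Delta_t$ by at least $h/2$. After $\lceil2/(h\mu\varepsilon)\rceil$ further steps, $\Delta_t\le\mu\varepsilon$. ∎

Thus the $1/\varepsilon$ term keeps an absolute constant without dominance. The price is a delay that does not depend on $\varepsilon$.

### 3.5 Arbitrary Optimum

We now allow any optimal policy, including randomized ones and ties.

**Theorem 3**
*Let $n\ge5$ and $h\le1$. There is $C=C(n,\omega)$ such that, for all transition probabilities and all $\varepsilon\in(0,1)$, update (3) gives $\Delta_t\le\varepsilon$ whenever $t\ge Ch^{-1}\varepsilon^{-(n-2)}$.*

*Proof.* It suffices to show that $O(h^{-1}\theta^{-(n-2)})$ times $t<T$ have $\Delta_t\le2\theta$. We can then sum over $\theta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to $\ln n$.

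Call such a time in epoch $\nu$ *early* if $\tau_t\le M2^\nu/\sqrt\theta$, and *late* otherwise. The constant $M=M(n,\omega)\ge1$ is chosen below. Let $r=r_i$ be a reference of the epoch.

*Early times.* By Lemmas 1(d) and 3(a), every factor in the product in (4) is $O(\sqrt{Q_i/\theta}/N_i)$. The values $s_t$ at these times sum to $O(2^\nu/\sqrt\theta)$. So $h$ times their number in this epoch is $O((Q_i/\theta)^{n/2}N_i^{1-n})$. Apply Lemma 3(b) with $\lambda=n/2$ and $J_i=\theta^{-1}N_i^{-2+2/n}$. There are $O(h^{-1}\theta^{-n/2})$ early times in total, which is within the required bound.

*Late times.* Let $D'=\max(D,\sqrt\theta)\lesssim1$, and let $t'\le t$ be the first time with $\tau_{t'}\ge2^\nu/D'$. Then $\tau_{t'}\asymp2^\nu/D'$. Lemma 1(c) and (8) give $\tau_{t'}V_{t'}\lesssim4^\nu$. Applying Lemma 1(c) from time $t'$, we get
$$V_t\lesssim2^\nu D',\qquad \tau_t\lesssim2^\nu D'/\theta,\tag{9}$$
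with constants independent of $M$. A late time therefore forces $D'\gtrsim M\sqrt\theta$. By Lemma 1(b), we can choose $M$ so large that this implies $D'=D$ and $\|y_t-1\|\le D/(4n)$.

Put $R=1/(\theta N_i)\gtrsim1$. Since $r$ is good, Lemma 1(c,d) gives
$$\tau_T-\tau_r\lesssim\frac1{\theta Z_r},\qquad \frac{u_{k,t}}{u_{k,r}}\lesssim R.\tag{10}$$

Let $a$ be a most probable action at time $t$. The triangle inequality gives $D\le2\sum_kp_k\|x_k-x_a\|$. So some $b\ne a$ has $p_b\|x_b-x_a\|\ge D/(2n)$, and in particular $p_b\gtrsim D$. However,
$$y_t-1=\sum_{k\ne a}(\alpha_k^t-p_k)(x_k-x_a)$$
has norm at most $D/(4n)$. The term $p_b(x_b-x_a)$ must be partly cancelled, which leaves two cases.

- Some $b'\notin\{a,b\}$ has $p_{b'}\gtrsim D$. By (9), $u_{b,t}$ and $u_{b',t}$ are $O(2^\nu)$. Their factors in (4) are thus $O(\sqrt{Q_i})$, and $Z_t\lesssim Z_rQ_iR^{n-3}$.

- Some $k\ne a$ has $\alpha_k^t\gtrsim D$. Then
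$$DZ_t^2\lesssim\frac1{u_{a,t}u_{k,t}}=\prod_{k'\ne a,k}u_{k',t}\lesssim Z_r^2R^{n-2}.$$
Since $1/D\le(N_iR)^{1/2}$ and $n\ge5$, we again get $Z_t\lesssim Z_rN_i^{1/4}R^{n/2-3/4}\lesssim Z_rQ_iR^{n-3}$.

By (10), $h$ times the number of late times in the epoch is $O(Q_i\theta^{-(n-2)}N_i^{3-n})$. As $h\sum_iN_i^{3-n}\lesssim1$, Lemma 3(b) with $\lambda=1$ completes the proof. ∎

## 4. WORST-CASE SAMPLES

All samples in this section have two next states of equal weight, so $\omega=1/2$. We specify the vectors $x_k$ and set $\beta_k=x_k/2$. Any remaining probability goes to an unobserved state. In every example $Ex_k\le1$ and some mixture of the $x_k$ equals $(1,1)$. That mixture is optimal by Jensen's inequality, so the notation agrees with Section 3.3.

A *filler* is an action $f$ with $x_f=(1/2,1)$. We write $B$ for the total probability of the fillers.

**Lemma 4**
*Under (3) with $h\le1$, every filler has $u_{f,t}\gtrsim1+\tau_t$. Moreover, let $q\ge0$ and suppose $Z_t\ge\kappa(1+\tau_t)^q$ whenever $\tau_t\le\bar\tau$. Then at least $\kappa\bar\tau^{q+1}/((q+1)h)$ iterations have $\tau_t\le\bar\tau$.*

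*Proof.* Lemma 1 gives $\Delta_t\tau_t\le n$. So once $\tau_t$ exceeds a suitable constant $C$, the vector $y_t$ is close to $(1,1)$ and $A_{f,t}\le-1/8$. Then $u_{f,t+1}\ge u_{f,t}+s_t/8$. While $\tau_t\le C+1$, all $u_{k,t}$ are $O(1)$ by Lemma 1(d). Their product is 1, so they are also bounded below. This proves the first claim.

For the second, either infinitely many iterations qualify, or the sum of $s_tZ_t=h$ over them is at least $\kappa\int_0^{\bar\tau}\tau^q\,\mathrm d\tau$. ∎

### 4.1 Optimal Action

**Theorem 4**
*For each $n\ge2$ there is $c>0$ with the following property. For all $h\le1$, $0<\mu\le c$ and $\varepsilon\le1/3$, there is a sample with margin $\mu$ on which (3) needs at least*
$$\frac ch\Big(\frac1{\mu\varepsilon}+\mu^{-(n-2)/2}\Big)$$
*iterations to reach $\alpha_*^t\ge1-\varepsilon$.*

*Proof.* It is enough to give one sample for each term. In both, $x_*=(1,1)$.

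For the first term, let every other action have $x_k=(1-\mu,1-\mu)$. Each step raises the log-odds of $*$ by $\frac n{n-1}z_*\le4h\mu\alpha_*(1-\alpha_*)\le1$. The odds therefore grow by at most $8h\mu$ per step, and at least $(1/\varepsilon-2)/(8h\mu)$ steps are needed.

For the second term we may assume $n\ge3$. Let $d=\sqrt\mu$. Use $n-2$ fillers and a *decoy* $a$ with $x_a=(1+d-d^2,\,1-d-d^2)$. The two entries of $y$ are
$$y^{(1)}=1+\alpha_a(d-d^2)-B/2,\qquad y^{(2)}=1-\alpha_a(d+d^2).$$
For small $d$, the number $P=2y^{(1)}y^{(2)}$ lies in $[4/5,2]$, and direct substitution gives
$$A_a-A_*\ge\frac{d(B/2-4d)}P\ge-5d^2,\qquad 0\le A_*\le\frac{B/2+4d}P.\tag{11}$$

Let $t_1$ be the first time with $B<16d$, which is finite by Theorem 2. Before $t_1$, (11) gives $A_a-A_*\ge dA_*/3$, and hence $A_a-A_*\ge dA_a/4\ge0$. By (5) with $b=a$, we have $u_{*,t}\ge u_{a,t}$ for $t\le t_1$.

At $t_1$ it follows that $\alpha_a\ge1/3$ and $u_a^n=\prod_k(\alpha_k/\alpha_a)\le48d$. Thus $u_{a,t_1}\le1/2$ for small $d$. Since $u_{a,t+1}\ge u_{a,t}-s_tA_{a,t}$, we get $\sum_{t<t_1}s_tA_{a,t}\ge1/2$.

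Now (5) and (11) give constants $c_1,C_1>0$, depending only on $n$, such that
$$\frac{u_{*,t}-u_{a,t}}{\rho_{a,t}}\ge c_1d-C_1d^2(\tau_t-\tau_{t_1})\qquad(t\ge t_1).$$
Also, $u_{*,t}$ is nonincreasing. So whenever $\tau_t\le c_1/(2C_1d)$, we have $\alpha_*^t\le1/2$ and $u_{*,t}\gtrsim d$. At these times
$$Z_t\ge1/u_{a,t}=u_{*,t}u_{f,t}^{n-2}\gtrsim d(1+\tau_t)^{n-2}.$$
By Lemma 4, there are $\Omega(d^{-(n-2)}/h)$ such times. ∎

### 4.2 Arbitrary Optimum

**Theorem 5**
*For each $n\ge5$ and $h\in(0,1]$ there is $c>0$ such that, for every $\varepsilon\le c$, some sample has $\Delta_t>\varepsilon$ under (3) for all $t\le c\,\varepsilon^{-(n-2)}$.*

*Proof.* Constants in this proof may depend on $h$. For a small $\zeta>0$, use $n-3$ fillers and three actions
$$x_b=(2,0),\qquad x_{b'}=(0,2),\qquad x_a=(1-\zeta,1-\zeta).$$
Let $G_t=(u_{b,t}+u_{b',t})/2-u_{a,t}$. When $\zeta=0$, the first step has $z_a=(z_b+z_{b'})/2$, and the fillers make $z_b\ne z_{b'}$. By strict convexity of the exponential and continuity, $G_1\gtrsim1$ for all small $\zeta$.

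At every step, $A_a-(A_b+A_{b'})/2=-\zeta E[1/y]\ge-O(\zeta)$. Apply (5) with base action $a$, and average over $k=b,b'$. Together with Lemma 4, this gives $c_1,c_2\in(0,1)$ such that
$$\max(u_{b,t},u_{b',t})\ge c_1\quad\text{and}\quad u_{f,t}\ge c_1\qquad\text{whenever }\tau_t\le c_2/\zeta .$$

We next bound both $u_b$ and $u_{b'}$ from below in this range. If $u_{b,t}<c_1/n$, then $\alpha_b\ge\alpha_{b'}+B$. Hence
$$y^{(1)}=1+\alpha_b-\alpha_{b'}-B/2-\zeta\alpha_a\ge1-\zeta,$$
so $A_b\le2\zeta$ and $u_{b,t+1}\ge u_{b,t}-2\zeta s_t$. If instead $u_{b,t}\ge c_1/n$, then $u_{b,t+1}\ge c_1/(3n)$, because $|z_b|\le1$. Consequently $u_{b,t}\ge c_1/(3n)-2\zeta\tau_t$. The same argument applies to $b'$, using $y^{(2)}=1+\alpha_{b'}-\alpha_b-\zeta\alpha_a$.

After decreasing $c_2$, we thus have $u_{b,t},u_{b',t}\gtrsim1$ whenever $\tau_t\le c_2/\zeta$. At these times
$$Z_t\ge1/u_{a,t}=u_{b,t}u_{b',t}u_{f,t}^{n-3}\gtrsim(1+\tau_t)^{n-3}.$$
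Moreover $\alpha_a^t\gtrsim1$, so $\Delta_t\ge\zeta\alpha_a^t\gtrsim\zeta$. By Lemma 4, this lasts for $\Omega(\zeta^{-(n-2)})$ iterations. Take $\zeta$ to be a large constant multiple of $\varepsilon$. ∎

The lead of the wrong action comes from a second-order effect of the first step, which is why this constant depends on $h$.

### 4.3 Diagonal Update

Finally, we show that Theorems 2 and 3 need the full gradient.

**Proposition 1**
*For every $n\ge4$ and $h\in(0,1]$, there is a sample with $\mu>0$ on which (1) gives $\alpha_*^t\le1/3$ for all $t$.*

*Proof.* Use $x_*=(1,1)$, $n-3$ fillers, and two copies of the decoy with $d=h/(1000n)$. The copies always have equal probabilities, and (11) still holds for each of them. Update (1) adds $h\alpha_k(1-\alpha_k)(1+A_k)$ to $\Psi_k$.

Initially $B\ge1/4$, so $A_a-A_*\ge d/20$. After one step,
$$\Psi_a-\Psi_*\ge\frac{hd}{40n}\ge20d^2 .$$
Whenever $\Psi_a-\Psi_*\ge20d^2$, we have $\alpha_a-\alpha_*\ge20d^2\alpha_*$. Also $\alpha_a\le(1-\alpha_*)/2$. Therefore
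$$\frac{\alpha_a(1-\alpha_a)}{\alpha_*(1-\alpha_*)}=1+\frac{(\alpha_a-\alpha_*)(1-\alpha_a-\alpha_*)}{\alpha_*(1-\alpha_*)}\ge1+10d^2 .$$
By (11), $(1+A_a)/(1+A_*)\ge1-5d^2$. The product of these two ratios is at least 1, so the lead never shrinks. Both decoys stay ahead of $*$ forever. ∎

## 5. CONCLUSION

In this paper, we extended the on-sample convergence theorem of PolicyBoost from dominant actions to arbitrary samples with nonnegative rewards. For $n\ge5$ and the full functional gradient, the worst-case exponent is exactly $(n-2)/2$ in the margin of an optimal action. With an unrestricted optimum it is exactly $n-2$ in the accuracy.

Two gaps remain for small $n$: the factor $\ln^2(e/\mu)$ in Theorem 2 at $n=4$, and the exact order in Theorem 3 for $n\le4$. Future work could also treat centralized rewards, which make $L$ nonconcave, and base learners that fit the gradient only approximately.
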